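# Compositional Minimax Optimization without the Minty Condition: Width Threshold and Optimal Exponent for Strongly Convex-Concave Outer Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Composition on both variables makes a minimax objective nonconvex-nonconcave, and the guarantee of Deng, Qiao and Mahdavi for this case requires a Minty solution. We show that averaging can replace that assumption. In our setting each player controls $n$ blocks and pays an average of nonconvex block costs. The players interact through a known strongly-convex-strongly-concave outer function with condition number $\kappa$, applied to each player's average of Lipschitz block features. The objective is smooth, the domains are convex and compact, and stationarity is measured in mean square over the blocks. For fixed $\kappa>1$ and $\gamma>0$ and for $n\ge\epsilon^{-1-\gamma}$, we prove that the dimension-free complexity of finding an $\epsilon$-stationary point is

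$$\epsilon^{-\pi/\arcsin(1/\kappa)+o(1)},$$

counted in exact first-order evaluations of the $n$ blocks. The lower bound holds for all randomized algorithms and every $n$. The width requirement is essentially sharp: for $n\le\epsilon^{-1+\gamma}$ no dimension-free polynomial bound exists, and deterministic algorithms need $2^{\epsilon^{-\Omega(\gamma)}}$ evaluations. The upper bound rests on a fractional-order descent inequality, and the matching lower bound on the geometry of fractional Brownian motion.

## 1 Introduction

The subject of this paper is the problem $\min_{x}\max_{y}F(x,y)$ with

$$F(x,y)=\frac1n\sum_{i=1}^n h_i(x_i)+f\Big(\frac1n\sum_{i=1}^n u_i(x_i),\ \frac1n\sum_{i=1}^n v_i(y_i)\Big)-\frac1n\sum_{i=1}^n r_i(y_i), \tag{1}$$

where $x_i\in\mathcal X_i$ and $y_i\in\mathcal Y_i$. We call $n$ the *width*. The outer function $f$ is strongly convex in its first argument and strongly concave in its second. The block functions $h_i,r_i,u_i,v_i$ have no convexity, and their Jacobians may be singular. Problems of this form arise in several ways.

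**Discrepancy Minimization [9, 17].** One player moves the $n$ points of an empirical distribution toward a target. The other moves the $n$ centers of a kernel expansion that tries to tell the two apart. Their interaction is bilinear in the two mean feature vectors, and quadratic penalties on these vectors give (1).

**Games between Wide Networks.** A two-layer network in the mean-field scaling is an average over its neurons. Two such networks that play a strongly-convex-strongly-concave game in their outputs give (1).

**Competing Populations.** Two teams of agents with nonconvex private costs interact only through aggregates, such as their total loads on shared resources.

Deng, Qiao and Mahdavi [9] classify compositional minimax problems by where the composition occurs. When only one player is composed, their analysis uses the convexity or concavity retained by the other. When both are composed, they assume that the Minty variational inequality has a solution. Some assumption is unavoidable, because general smooth min-max optimization requires exponentially many queries [4]. The Minty condition, however, is a global property of the composed objective and does not follow from convexity of the outer function. We ask whether the compositional structure itself can make the problem tractable.

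For (1) the answer depends on the width, and it changes at $n\approx1/\epsilon$. Above that width the complexity is polynomial, with exponent

$$p(\kappa)=\frac{\pi}{\arcsin(1/\kappa)}.$$

Thus $p(1)=2$, $p(\sqrt2)=4$, $p(2)=6$, and $p(\kappa)\sim\pi\kappa$ for large $\kappa$. In the usual minimax bounds the condition number multiplies the rate. Here it determines the exponent.

| Setting | Result | Complexity |
|---|---|---|
| Composition on both variables, Minty condition | [9] | $\tilde O(\epsilon^{-4})$, stochastic |
| General smooth objective | [4] | $2^{\epsilon^{-\Omega(1)}}$ |
| Problem (1), $n\ge\epsilon^{-1-\gamma}$ | Theorem 2 | $\tilde O(\epsilon^{-p(\kappa)})$ |
| Problem (1), every $n$ | Theorem 3 | $\Omega(\epsilon^{-p'})$ for all $p'<p(\kappa)$ |
| Problem (1), $n\le\epsilon^{-1+\gamma}$ | Theorem 4 | superpolynomial; $2^{\epsilon^{-\Omega(\gamma)}}$ if deterministic |

*Table 1. The last three rows are dimension-free bounds under Assumptions 1 and 2, for fixed $\kappa>1$ and $\gamma>0$. They count exact evaluations of the blocks, with $f$ known.*

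**Contributions.**

- We give an algorithm that reaches $\epsilon$-stationarity in $\tilde O(\epsilon^{-p(\kappa)})$ evaluations when $n\ge\epsilon^{-1-\gamma}$. For fixed $\kappa$ it remains polynomial down to $n=\Theta(\epsilon^{-1}\log\frac1\epsilon)$, and also with bounded-variance stochastic block oracles (Section 3).
- We prove that the exponent $p(\kappa)$ is optimal at every width, even for a quadratic outer function, linear inner maps and identical blocks (Section 4).
- We prove that the width cannot be reduced to $\epsilon^{-1+\gamma}$ for any $\kappa>1$ (Section 5).

## 2 Related Works

**Compositional Minimax Optimization.** Gao et al. [11] treat primal composition with a strongly concave dual. Deng et al. [9] add the merely concave case, dual composition, and composition on both variables. Zhang, Wu and Zheng [23] reduce the cost of tracking the inner function when the dual is concave. Work on hidden convex-concave games [21, 22] obtains convergence to global equilibria from nondegeneracy of the inner maps or from conditions on the initialization. We assume neither and seek stationary points.

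**Nonconvex-Nonconcave Minimax Optimization.** Polynomial rates are known under Minty-type conditions [16], one-sided Kurdyka–Łojasiewicz conditions [24], and a local inverse-Lipschitz condition [10]. Without such assumptions the problem is PPAD-hard [3] and has exponential query complexity [4]. The exponential part of Theorem 4 is a reduction from [4].

**Averages of Nonconvex Blocks.** That averaging almost convexifies a problem is the classical Shapley–Folkman effect [2]. Bonnans et al. [5] exploit it for aggregative minimization by sampling the blocks independently, and we use the same rounding. Their method minimizes each block globally. Ours has only local first-order information, so the convexified problem cannot be solved.

**Sources of the Techniques.** Equilibrating over previously visited points is the idea of simplicial decomposition [15] and of the double oracle method [18]. Accumulating proximal terms appears in the Borwein–Preiss principle [6] and in recursive regularization [1]. Lemma 1 is a multiplier argument of Zames–Falb type [25] with fractional-difference weights. Its conversion of an angle into an exponent has an analogue for Schauder bases [13, 14]. Our potential is a regularized gap function [12]. The lower bound uses the screw lines of von Neumann and Schoenberg [20] and the randomly rotated chains of Carmon et al. [7].

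## 3 Wide Inner Functions

Write $w_i=(x_i,y_i)$ and $\mathcal W=\prod_i(\mathcal X_i\times\mathcal Y_i)$, and call $w\in\mathcal W$ a *configuration*. Configurations carry the averaged norm $\|w\|^2=\frac1n\sum_i\|w_i\|^2$. Gradients in $w$ refer to the associated inner product, so the $i$th block of $\nabla F$ is $n$ times the ordinary partial gradient. Put

$$c(w)=\frac1n\sum_i\big(h_i(x_i)+r_i(y_i)\big),\qquad g(w)=\frac1n\sum_i\big(u_i(x_i),v_i(y_i)\big),$$

and let $V=(\nabla_1f,-\nabla_2f)$ and $\mathcal F=(\nabla_xF,-\nabla_yF)$.

**Assumption 1.** The function $f$ is defined on a product of Euclidean spaces. It is $L_f$-smooth, $\mu$-strongly convex in its first argument and $\mu$-strongly concave in its second. We set $\kappa=L_f/\mu$.

In particular, $V$ is $\mu$-strongly monotone and $L_f$-Lipschitz.

**Assumption 2.**

1. The sets $\mathcal X_i,\mathcal Y_i$ are convex and compact, and $\mathcal W$ has diameter at most $D$.
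2. The block functions are $C^1$, and each $u_i$ and $v_i$ is $G$-Lipschitz.
3. $F$ is $L$-smooth and $\max F-\min F\le\Delta$.

**Definition 1 (Convergence Measure).** As in [9], we use the gradient mapping
$$\mathcal G(w)=L\big(w-\mathcal P_{\mathcal W}(w-\mathcal F(w)/L)\big),$$
where $\mathcal P_{\mathcal W}$ is the projection. A configuration is *$\epsilon$-stationary* if $\|\mathcal G(w)\|\le\epsilon$.

**Definition 2 (Oracle and Problem Class).** The algorithm knows $f$ and the domains. A *call* at $w\in\mathcal W$ returns the values and first derivatives of all block functions at their blocks of $w$. The class $\mathcal C(n,\kappa)$ consists of the problems (1), in all dimensions, that satisfy Assumptions 1 and 2 with $L=D=G=\Delta=1$ and $L_f\le1$.

**The Algorithm.** The method keeps a pool $P$ of visited configurations. For a distribution $\pi$ on $P$ and a function $\phi$ on $\mathcal W$, write $\phi(\pi)=\mathbb E_{w\sim\pi}\phi(w)$. We say that $\pi$ is a *$\delta$-equilibrium of $(\phi,P)$* if

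$$\phi(\pi)-\phi(w)+\langle V(g(\pi)),\,g(\pi)-g(w)\rangle\le\delta\qquad\text{for all }w\in P. \tag{2}$$

This is a monotone Lipschitz variational inequality on a simplex. It has an exact solution, and the extragradient method finds a $\delta$-equilibrium in $\mathrm{poly}(|P|,1/\delta)$ iterations [19]. That computation uses $\nabla f$ and stored values, and makes no calls.

The operation $\mathrm{Sample}(\pi)$ builds one configuration by drawing each block independently from the corresponding marginal of $\pi$.

> **Algorithm 1: Pooled Descent Ascent.** Parameters: $T\ge2$, $J\ge1$, $\rho>0$.
>
> Procedure $\mathrm{Run}(j,\phi,w^0)$:
> 1. If $j=0$, compute an estimate $\hat{\mathcal F}$ of $\mathcal F(w^0)$ and return $\{w^0,\ \mathcal P_{\mathcal W}(w^0-\hat{\mathcal F}/L)\}$.
> 2. Set $\phi'=\phi+\frac\rho2\|\cdot-w^0\|^2$ and $P=\{w^0\}$.
> 3. For $t=0,\dots,T-1$: compute an approximate equilibrium $\pi^t$ of $(\phi',P)$, draw $w^t=\mathrm{Sample}(\pi^t)$, and add $\mathrm{Run}(j-1,\phi',w^t)$ to $P$.
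> 4. Return $P$.
>
> Execute $\mathrm{Run}(J,c,w^0)$ from any configuration. **Output** $\hat w$, drawn uniformly from the starting points of the $T^J$ runs with $j=0$.

The algorithm evaluates at most $3T^J$ configurations. Put $s^*=\frac2\pi\arcsin\frac1\kappa=2/p(\kappa)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $s\in(0,s^*)$ and define*

$$\beta=1-\frac{\sqrt{1-\kappa^{-2}}}{\cos(\pi s/2)}\in(0,1],\qquad \theta=\frac{6\,T^{-s}}{\beta s(1-s)}+\frac{3\kappa L_fG^2}{\rho n}.$$

*Suppose that $\theta\le\frac12$, that all $\pi^t$ are $\delta$-equilibria for a possibly random $\delta\ge0$, and that every estimate $\hat{\mathcal F}$ has mean squared error at most $\varsigma^2$. Then*

$$\mathbb E\|\mathcal G(\hat w)\|^2\le 8L\theta^J\big(\Delta+\tfrac12L_fG^2D^2\big)+16(J\rho D)^2+\frac{56L\,\mathbb E\delta}{\beta s}+18\varsigma^2 .$$

**Theorem 2.** *Fix $\kappa\ge1$ and $\gamma>0$, and let $\epsilon$ be sufficiently small. On $\mathcal C(n,\kappa)$, Algorithm 1 with suitable parameters achieves $\mathbb E\|\mathcal G(\hat w)\|^2\le\epsilon^2$ using*

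*(a) $\epsilon^{-p(\kappa)}\log^{O_{\kappa,\gamma}(1)}(1/\epsilon)$ calls, if $n\ge\epsilon^{-1-\gamma}$;*

*(b) $\epsilon^{-O_\kappa(1)}$ calls, if $n\ge C\kappa\,\epsilon^{-1}\log(1/\epsilon)$ for an absolute constant $C$.*

*In both cases the number of evaluations of $\nabla f$ is polynomial in $1/\epsilon$.*

The proofs are in Appendix A. The exponent comes from adding two angles. The operator $V$ turns an increment by at most $\arccos(1/\kappa)$. A time difference of fractional order $s$ shifts each frequency by a phase of at most $\pi s/2$. If these add up to less than a right angle, the iterates obey a descent inequality of order $s$, which gives the rate $T^{-s}$.

Sampling alone would cause an error of order $n^{-1/2}$ and require $n\ge\epsilon^{-2}$. The nested proximal terms shrink the spread of $\pi^t$ from one level to the next, and this lowers the required width to about $1/\epsilon$.

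**Corollary 1 (Stochastic Oracles).** *Suppose that a call returns only fresh unbiased estimates of $c,g,\nabla c,\nabla g$, each with variance at most $\sigma^2$, and that $\|\nabla f\|\le G_f$ on the convex hull of $g(\mathcal W)$. Fix $\kappa,\sigma,G_f$. Under the width condition of Theorem 2(b), its guarantee is attained with $\mathrm{poly}(1/\epsilon)$ calls, independently of the dimensions.*

## 4 Optimality of the Exponent

We say that an algorithm *solves* a class at accuracy $\epsilon$ if, on every problem in the class, it outputs an $\epsilon$-stationary point with probability at least $1/2$.

**Theorem 3.** *Fix $\kappa>1$ and $p'<p(\kappa)$. For all sufficiently small $\epsilon$ and every $n\ge1$, a randomized algorithm that solves $\mathcal C(n,\kappa)$ at accuracy $\epsilon$ needs at least $\epsilon^{-p'}$ calls. This holds even if $f$ is quadratic, the inner maps are linear, all blocks are identical, and the block dimension is polynomial in $1/\epsilon$ and $\log n$.*

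The proof is in Appendix B. With Theorem 2(a) and Markov's inequality, it identifies the complexity as $\epsilon^{-p(\kappa)+o(1)}$ for $n\ge\epsilon^{-1-\gamma}$. Further overparameterization therefore cannot improve the exponent. The theorem also shows that the class is not covered by the Minty theory, where $\tilde O(\epsilon^{-2})$ exact gradients suffice [16].

## 5 Narrow Inner Functions

**Theorem 4.** *Fix $\kappa>1$ and $\gamma\in(0,1)$, and let $n\le\epsilon^{-1+\gamma}$. As $\epsilon\to0$, solving $\mathcal C(n,\kappa)$ at accuracy $\epsilon$ requires*

*(a) more than any fixed polynomial in $1/\epsilon$ calls, for randomized algorithms;*

*(b) $2^{\epsilon^{-\Omega(\gamma)}}$ calls, for deterministic algorithms.*

The proof is in Appendix C. These instances also have a quadratic $f$ and linear inner maps. Unlike those of Theorem 3, they use a different inner map for each block.

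## 6 Conclusion

With a strongly-convex-strongly-concave outer function of fixed condition number, about $1/\epsilon$ blocks make composition on both variables tractable, and the optimal exponent is $\pi/\arcsin(1/\kappa)$. The results do not cover inner maps that depend jointly on $x$ and $y$, which [9] allows, or outer functions that are merely convex-concave. We have not determined the optimal stochastic complexity or the optimal number of evaluations of $\nabla f$.

---

## Appendix

**Organization.** Appendix A proves the upper bounds. Appendix B proves Theorem 3, and Appendix C proves Theorem 4.

## A Proof of the Wide Setting

**Proof Sketch.** Pools only grow, so each equilibrium can be compared with all earlier ones. Lemma 1 sums these comparisons with heavy-tailed weights. We then attach a gap $\Gamma$ to each run. Lemma 2 shows that the gap contracts by the factor $\theta$ from a run to its sub-runs, and Lemma 3 shows that at the bottom level it controls $\mathcal G$.

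**Lemma 1 (Fractional Descent).** *Let $s$ and $\beta$ be as in Theorem 1, and let $\delta,E\ge0$. Suppose that points $z^0,\dots,z^T$ and numbers $\phi_0,\dots,\phi_T$ satisfy*

$$S_{t,t'}:=\phi_{t'}-\phi_t+\langle V(z^t),z^{t'}-z^t\rangle+\delta\ge0\qquad(0\le t'<t\le T),$$

$$m_t:=\phi_t-\phi_0+\langle V(z^0),z^t-z^0\rangle\ge-E\qquad(0\le t\le T).$$

*Then*

$$\frac1T\sum_{t=1}^T\Big(S_{t,t-1}+\frac{\beta\kappa L_f}{2}\|z^t-z^{t-1}\|^2\Big)\le\frac{E\,T^{-s}}{s(1-s)}+\frac\delta s .$$

*Proof.* Expand $(1-\zeta)^s=1-\sum_{k\ge1}\omega_k\zeta^k$. Then $\omega_k>0$, $\omega_1=s$ and $\sum_k\omega_k=1$. The coefficients of $(1-\zeta)^{s-1}$ give

$$\Omega_j:=1-\sum_{k\le j}\omega_k=\prod_{k=1}^j\Big(1-\frac sk\Big)\le(j+1)^{-s}.$$

For a sequence indexed by $\mathbb Z$, let $(\partial^sa)_t=\sum_k\omega_k(a_t-a_{t-k})$.

Set $(z^t,\phi_t)=(z^0,\phi_0)$ for $t\notin[0,T]$. Put $a_t=z^t-z^0$ and $b_t=V(z^t)-V(z^0)$. The sequences $a,b,m$ vanish outside $[1,T]$. For $1\le t\le T$ and every $k\ge1$,

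$$S_{t,t-k}=m_{t-k}-m_t-\langle b_t,a_t-a_{t-k}\rangle+\delta\ge0 .$$

Multiply by $\omega_k$, sum over $k$ and $t$, and keep only $k=1$ on the left. With inner products taken in $\ell^2(\mathbb Z)$, this gives

$$s\sum_{t=1}^TS_{t,t-1}+\langle b,\partial^sa\rangle\le T\delta-\sum_{t=1}^Tm_t\Omega_{T-t}\le T\delta+\frac{E\,T^{1-s}}{1-s}. \tag{3}$$

It remains to bound $\langle b,\partial^sa\rangle$ from below. Define

$$[a]^2:=\langle a,\partial^sa\rangle=\frac12\sum_{k\ge1}\omega_k\sum_{t\in\mathbb Z}\|a_t-a_{t-k}\|^2 .$$

The Fourier symbol of $\partial^s$ is $M(\vartheta)=(1-e^{\mathrm i\vartheta})^s$. Its argument is at most $\pi s/2$ in absolute value, so $|M|\le\operatorname{Re}M/\cos(\pi s/2)$. Parseval's identity and Cauchy–Schwarz give, for finitely supported $\tilde a$,

$$|\langle\tilde a,\partial^sa\rangle|\le\frac{[\tilde a]\,[a]}{\cos(\pi s/2)} .$$

Take $\tilde a=a-b/(\kappa L_f)$. The map $z\mapsto z-V(z)/(\kappa L_f)$ is $\sqrt{1-\kappa^{-2}}$-Lipschitz, so $[\tilde a]\le\sqrt{1-\kappa^{-2}}\,[a]$. Therefore

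$$\langle b,\partial^sa\rangle=\kappa L_f\big([a]^2-\langle\tilde a,\partial^sa\rangle\big)\ge\beta\kappa L_f[a]^2\ge\frac{s\beta\kappa L_f}2\sum_{t=1}^T\|z^t-z^{t-1}\|^2 .$$

Insert this into (3) and divide by $sT$. ∎

Consider an execution of $\mathrm{Run}(j,\phi,w^0)$ that returns $P$, and let $z^0=g(w^0)$. Its *gap* is

$$\Gamma=\max_{\pi\text{ on }P}\Big\{\phi(w^0)-\phi(\pi)+\langle V(z^0),z^0-g(\pi)\rangle-\frac\mu2\|g(\pi)-z^0\|^2\Big\}\ \ge0 . \tag{4}$$

**Lemma 2 (Contraction of the Gap).** *If a run with $j\ge1$ has gap $\Gamma$ and its sub-runs have gaps $\Gamma_0,\dots,\Gamma_{T-1}$, then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\Gamma_t\le\theta\,\mathbb E(\Gamma+\delta)+\frac{3\,\mathbb E\delta}{\beta s}.$$

*Proof.* For the analysis, let $\pi^T$ be an exact equilibrium of $\phi'$ on the final pool. Put $z^t=g(\pi^t)$, $\phi_t=\phi'(\pi^t)$ and $R_t^2=\mathbb E_{w\sim\pi^t}\|w-w^0\|^2$. Note that $\pi^0$ is the point mass at $w^0$. Since the pools increase, (2) gives $S_{t,t'}\ge0$ in the notation of Lemma 1.

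The inequality $S_{t,0}\ge0$ and strong monotonicity give $-m_t\ge\mu\|z^t-z^0\|^2-\delta$. Testing (4) with $\pi^t$ gives

$$\Gamma\ge-m_t+\tfrac\rho2R_t^2-\tfrac\mu2\|z^t-z^0\|^2 .$$

Together these imply

$$\tfrac\rho2R_t^2+\tfrac\mu2\|z^t-z^0\|^2\le\Gamma+\delta,\qquad m_t\ge-2(\Gamma+\delta). \tag{5}$$

So Lemma 1 applies along every sample path with $E=2(\Gamma+\delta)$.

Fix $t<T$. Write $\mathcal L_t=\phi'+\langle V(z^t),g\rangle$, $\ e_t=g(w^t)-z^t$ and $d_t=V(z^{t+1})-V(z^t)$. Let $\pi$ attain the maximum that defines $\Gamma_t$. Replace $V(g(w^t))$ by $V(z^{t+1})$ in that expression and apply Young's inequality to get

$$\Gamma_t\le\mathcal L_{t+1}(w^t)-\mathcal L_{t+1}(\pi)+\frac1{2\mu}\|V(g(w^t))-V(z^{t+1})\|^2 .$$

The support of $\pi$ lies in the pool used for $\pi^{t+1}$. Hence $\mathcal L_{t+1}(\pi)\ge\mathcal L_{t+1}(\pi^{t+1})-\delta$ by (2). With $N_t=\mathcal L_t(w^t)-\mathcal L_t(\pi^t)$ we obtain

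$$\begin{aligned}\Gamma_t&\le S_{t+1,t}+N_t+\langle d_t,e_t\rangle+\tfrac1\mu\|d_t\|^2+\kappa L_f\|e_t\|^2\\ &\le\frac3\beta\Big(S_{t+1,t}+\frac{\beta\kappa L_f}2\|z^{t+1}-z^t\|^2\Big)+N_t+\frac{3\kappa L_f}2\|e_t\|^2 .\end{aligned}$$

The function $\mathcal L_t$ is a sum of functions of single blocks, and $\mathrm{Sample}$ preserves block marginals. Thus $\mathbb EN_t=0$. The blocks of $w^t$ are conditionally independent and the inner maps are $G$-Lipschitz, so by (5),

$$\mathbb E\|e_t\|^2\le\frac{G^2}n\,\mathbb ER_t^2\le\frac{2G^2}{\rho n}\,\mathbb E(\Gamma+\delta).$$

Average over $t$ and apply Lemma 1. ∎

**Lemma 3 (Gap and Stationarity).** *A run with $j=0$ and gradient error $e=\|\hat{\mathcal F}-\mathcal F(w^0)\|$ satisfies*

$$\|\mathcal G(w^0)\|^2\le8L\Gamma+16(J\rho D)^2+18e^2 .$$

*Proof.* Let $w^+=(x^+,y^+)$ be the new point and $d=w^+-w^0$. The projection inequality gives $\langle\hat{\mathcal F},d\rangle\le-L\|d\|^2$. By smoothness,

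$$F(x^+,y^0)-F(x^0,y^+)\le-\tfrac L2\|d\|^2+e\|d\| .$$

By Assumption 1, the left side is at least

$$c(w^+)-c(w^0)+\langle V(z^0),g(w^+)-z^0\rangle+\tfrac\mu2\|g(w^+)-z^0\|^2 .$$

The function $\phi-c$ is a sum of $J$ proximal terms, so it is $J\rho D$-Lipschitz on $\mathcal W$. Testing (4) with $w^+$ therefore gives

$$\Gamma\ge\tfrac L2\|d\|^2-(e+J\rho D)\|d\|\ge\tfrac L4\|d\|^2-(e+J\rho D)^2/L .$$

Combine this with $\|\mathcal G(w^0)\|\le L\|d\|+e$. ∎

### A.1 Proof of Theorem 1

At the top level $\phi=c$. For every $w=(x,y)$, smoothness of $f$ gives

$$c(w^0)-c(w)+\langle V(z^0),z^0-g(w)\rangle\le F(x^0,y)-F(x,y^0)+\tfrac12L_fG^2D^2 .$$

So the top gap is at most $\Delta+\frac12L_fG^2D^2$. Apply Lemma 2 at each of the $J$ levels and use $\theta\le\frac12$. The average expected gap at level $0$ is at most

$$\theta^J\big(\Delta+\tfrac12L_fG^2D^2\big)+\frac{7\,\mathbb E\delta}{\beta s}.$$

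Lemma 3 completes the proof. ∎

### A.2 Proof of Theorem 2 and Corollary 1

Take $\rho=\epsilon/(8J)$ and $\delta=\beta s\epsilon^2/224$. If $\theta\le\frac12$ and $\theta^J\le\epsilon^2/48$, Theorem 1 gives $\mathbb E\|\mathcal G(\hat w)\|^2\le\frac34\epsilon^2+18\varsigma^2$. With exact calls, $\varsigma=0$.

For (a), take $J=\lceil3/\gamma\rceil$ and $s=s^*-1/\log T$. Then $\beta s(1-s)=\Omega_\kappa(1/\log T)$, so

$$\theta=O_{\kappa,\gamma}\big(T^{-s^*}\log T+\epsilon^\gamma\big).$$

We have $\epsilon^\gamma=o(\epsilon^{2/J})$. It therefore suffices to take $T$ to be a large constant times $(\epsilon^{-2/J}\log\frac1\epsilon)^{1/s^*}$. The number of calls is $O(T^J)$, which is the stated bound.

For (b), take $s=s^*/2$ and choose $T=T(\kappa)$ so that the first term of $\theta$ is at most $\frac14$. Take $J=\lceil\log_2(48/\epsilon^2)\rceil$. The second term of $\theta$ is at most $\frac14$ when $n\ge96\kappa J/\epsilon$, and $T^J=\epsilon^{-O_\kappa(1)}$.

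In both cases the number of pools, their sizes and $1/\delta$ are polynomial in $1/\epsilon$. Hence so is the number of evaluations of $\nabla f$.

For Corollary 1, estimate $c$ and $g$ at each configuration from a batch of $M$ calls. The largest error $e_{\max}$ satisfies $\mathbb Ee_{\max}^2\le6T^J\sigma^2/M$. Solving (2) with the estimated values increases its true violation by at most $e_{\max}(3+2G_f+2e_{\max})$. Estimating the three ingredients of $\mathcal F=\nabla c+\nabla g^\top V(g)$ from independent batches gives $\varsigma^2=O(1/M)$. A polynomial $M$ makes the total additional error in Theorem 1 at most $\epsilon^2/4$. ∎

## B Proof of Optimality

**Proof Sketch.** Lemma 4 gives a strongly monotone game with $W$ ordered strategies. When both populations use one strategy, every earlier strategy costs at least one unit more, yet all costs are only $O(W^s)$. We use $K$ rescaled copies of this game as the digits of a counter with $W^K$ states. Advancing the counter requires a hidden direction that is revealed only by the preceding state. Lemma 6 shows that at a stationary point the two populations agree on every digit and have reached the last state.

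Fix $\kappa>1$ and $s\in(s^*,1)$. Put $b=\sqrt{\kappa^2-1}$ and $a=b\tan(\pi s/2)$. The condition $s>s^*$ says exactly that $a>1$.

**Lemma 4 (One Digit).** *For every $W\ge2$ there are a Euclidean space, an orthogonal skew-symmetric operator $H$ on it, vectors $\zeta_0,\dots,\zeta_{W-1}$ and numbers $\alpha_0,\dots,\alpha_{W-1}$ such that*

$$\alpha_j-\alpha_{j'}+\langle\zeta_j-\zeta_{j'},(I+bH)\zeta_{j'}\rangle\ge1\qquad(j<j'). \tag{6}$$

*Moreover $\|\zeta_j\|^2\le C_0W^s$ and $|\alpha_j|\le C_0W^s$, where $C_0$ depends only on $\kappa$ and $s$.*

*Proof.* The integral $\int_0^\infty(1-e^{\mathrm it\omega})\omega^{-1-s}d\omega$ is a positive constant times $(-\mathrm it)^s$. So there is a measure $\mathfrak m$, proportional to $\omega^{-1-s}d\omega$, with

$$\Psi(t):=\int(1-e^{\mathrm it\omega})\,d\mathfrak m=\frac{|t|^s\big(1-\mathrm i\operatorname{sgn}(t)\tan(\pi s/2)\big)}{a-1}.$$

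Let $\zeta_j=1-e^{\mathrm ij\omega}\in L^2(\mathfrak m)$. Then $\int\zeta_j\overline{\zeta_{j'}}\,d\mathfrak m=\Psi(j)+\Psi(-j')-\Psi(j-j')$. Regard the complex span of the $\zeta_j$ as a real Euclidean space, and let $H$ be multiplication by $-\mathrm i$. With

$$\Theta(t)=\operatorname{Re}\Psi(t)-b\operatorname{Im}\Psi(t)=\frac{|t|^s(1+a\operatorname{sgn}t)}{a-1},$$

we get $\langle\zeta_j,(I+bH)\zeta_{j'}\rangle=\Theta(j)+\Theta(-j')-\Theta(j-j')$. Take $\alpha_j=-\Theta(j)$. The left side of (6) then equals $-\Theta(j-j')=(j'-j)^s$. Finally, $\|\zeta_j\|^2=2j^s/(a-1)$. ∎

### B.1 The Hard Instance

Fix $W$ and set $R=(2+b)C_0W^s$ and $Q=16R+17$. Below, $K$ is sufficiently large. Constants $C$ and those implicit in $O(\cdot)$ depend only on $\kappa,s,W$. Put

$$\ell_k=Q^{(K-k)/2}\ \ (1\le k\le K),\qquad \ell_{K+1}=1,\qquad \Lambda=K^4,\qquad \varrho=K^{-20}.$$

**The Tree.** Consider the $W$-ary tree of depth $K$. Its nodes are digit strings, and its leaves $\sigma=\sigma_1\cdots\sigma_K$ are numbered $0,\dots,N-1$ lexicographically, where $N=W^K$. A *key* is a node whose last digit is nonzero. Numbering each key by its first leaf identifies the keys with $1,\dots,N-1$.

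For a key $\nu$, let $S_\nu$ consist of the leaves below $\nu$ together with the preceding leaf $\nu-1$. Each leaf lies in at most $K+1$ of these sets. Let $e_1,\dots,e_{N-1}\in\mathbb R^d$ be orthonormal, and write $\xi_\nu=\langle e_\nu,\xi\rangle$.

**The Random Leaf.** Let $\psi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Given $\xi\in\mathbb R^d$, switch on each key $\nu$ of depth $k$ independently with probability $\psi((\xi_\nu-1)/\ell_k)$. Walk down from the root, always moving to the largest child that is on, or to child $0$ if none is.

Let $P_\xi$ be the law of the resulting leaf. For a node $\tau$, $P_\xi(\tau)$ denotes the probability of passing through $\tau$. For a function $\chi$ on leaves, write $\chi[\xi]=\mathbb E_{\sigma\sim P_\xi}\chi(\sigma)$.

**Features and Costs.** Define

$$\Omega(\sigma)=\frac1K\sum_{\nu:\,\sigma\in S_\nu}e_\nu,\qquad \alpha(\sigma)=\sum_{k\le K}\ell_k^2\alpha_{\sigma_k}.$$

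Define $q=(q_1,\dots,q_{K+1})$ by $q_k(\sigma)=\ell_k\zeta_{\sigma_k}$ for $k\le K$ and $q_{K+1}=(\Omega,\Omega/b)$. Then $\|q_{K+1}\|=O(K^{-1/2})$, and $\|q_k\|\le C_1\ell_k$ for all $k$ and some constant $C_1$. Let $\tilde e_\nu$ be the feature vector whose last component is $(e_\nu,0)$ and whose other components vanish.

A block of either player is a pair $(\xi,z)$ with $\|\xi\|\le K^{25}\ell_1$ and $\|z_k\|\le2C_1\ell_k$ for $k\le K+1$. Its inner map is $(\xi,z)\mapsto z$. Fix a smooth nondecreasing function $\iota$ with bounded derivatives, $|\iota|\le3$, and $\iota(t)=t$ on $[-2,2]$. With $\hat\lambda=\Lambda(q[\xi]-z)$ and $\hat\lambda_\nu=\langle\tilde e_\nu,\hat\lambda\rangle$, every $h_i$ and $r_i$ equals

$$h(\xi,z)=\frac\varrho2\|\xi\|^2+\alpha[\xi]+\frac\Lambda2\|q[\xi]-z\|^2-3\varrho\sum_\nu\psi(K^4\hat\lambda_\nu-1)\,\iota(\xi_\nu).$$

Subscripts $k$ denote components of a feature vector, and subscripts $\nu$ denote key coordinates. The outer function is

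$$f(u,v)=\tfrac12\|u\|^2+b\langle u,Av\rangle-\tfrac12\|v\|^2,$$

where $A$ acts as $H$ on each of the first $K$ components and as $(\eta,\eta')\mapsto(\eta',-\eta)$ on the last. Since $A$ is orthogonal and skew-symmetric, $\mu=1$, $L_f=\kappa$ and $V(u,v)=(u+bAv,\ v+bAu)$.

**Block Gradients.** Let $\bar z^x$ and $\bar z^y$ be the two players' averages of $z$. Blocks of $x$ face the *price* $\lambda=\bar z^x+bA\bar z^y$. Blocks of $y$ face the same expression with $x$ and $y$ exchanged. The part of $\mathcal F$ that belongs to a block is

$$\mathcal F_z=\lambda-\tilde\lambda,\qquad \mathcal F_\xi=\varrho\xi+\nabla\chi[\xi]-3\varrho\sum_\nu\psi(K^4\hat\lambda_\nu-1)\,\iota'(\xi_\nu)\,e_\nu . \tag{7}$$

Here

$$\tilde\lambda=\hat\lambda-3\varrho K^8\sum_\nu\psi'(K^4\hat\lambda_\nu-1)\,\iota(\xi_\nu)\,\tilde e_\nu,\qquad \chi(\sigma)=\alpha(\sigma)+\langle q(\sigma),\tilde\lambda\rangle,$$

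and $\tilde\lambda$ is held fixed in $\nabla\chi[\xi]$. Since $\|K^4\hat\lambda_{K+1}\|=O(K^8)$, the sums over $\nu$ have $O(K^{16})$ nonzero terms. Hence

$$\|\tilde\lambda-\hat\lambda\|=O(K^{-4}). \tag{8}$$

**Lemma 5 (Regularity).** *The function $F$ is $K^{O(1)}$-smooth, and its gradient has norm at most $K^{O(1)}\ell_1$. For $0<\eta\le1/\Lambda$ and $w\in\mathcal W$, the point $w-\eta\mathcal F(w)$ lies in $\mathcal W$.*

*Proof.* For a function on leaves, let $o_k$ be its largest variation between leaves that share their first $k-1$ digits. Its expectation is multilinear in the switching probabilities.

The derivative in the probability of a depth-$k$ key with parent $\tau$ has norm at most $P_\xi(\tau)o_k$. These bounds sum to at most $Wo_k$ over depth $k$. So the derivative in $\xi$ has norm at most $C\sum_ko_k/\ell_k$.

Now take two distinct keys of depths $k\le k'$, with parents $\tau$ and $\tau'$. The mixed derivative vanishes unless $\tau'$ equals $\tau$ or lies below it. In that case it is at most $o_{k'}$ times the sum of the probabilities of visiting $\tau'$ with the first key forced on and forced off. Summing over all such pairs gives at most $2W^2o_{k'}$. Since $\ell_k\ge\ell_{k'}$ and $\psi'$ is bounded and Lipschitz, the derivative in $\xi$ is Lipschitz with constant $CK\sum_ko_k/\ell_k^2$.

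For $q$ we have $o_k\le C\ell_k$, so $q[\xi]$ is $CK$-Lipschitz. Consequently $\hat\lambda$ and $\tilde\lambda$ are $K^{O(1)}$-Lipschitz in $(\xi,z)$. For $\chi$ we have $o_k\le C\Lambda\ell_k^2$, because $\|\tilde\lambda_k\|\le C\Lambda\ell_k$. Thus $\nabla\chi[\xi]$ has norm at most $C\Lambda\ell_1$ and is $C\Lambda K^2$-Lipschitz for fixed $\tilde\lambda$. The first two claims now follow from (7).

For the last claim, $\|\mathcal F_\xi-\varrho\xi\|\le C\Lambda\ell_1\le\varrho K^{25}\ell_1$. So the step in $\xi$ is a convex combination of two points of its ball. The step in $z$ is a convex combination of $z$ and $q[\xi]-(\lambda+\hat\lambda-\tilde\lambda)/\Lambda$. The $k$th component of the latter has norm at most $(C_1+CK^{-4})\ell_k\le2C_1\ell_k$. ∎

**Lemma 6 (Only the Last State Is Stationary).** *If $\|\mathcal F(w)\|\le\varrho^2$, then $\xi_{N-1}>1$ in some block of $w$.*

*Proof.* Let $P^x$ and $P^y$ be the averages of $P_\xi$ over each player's blocks, and put $m=P^x+P^y$. Call one of the $2n$ blocks *good* if its part of $\mathcal F$ has norm less than $\varrho$. At most $\varrho^2n$ blocks are not good.

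*Step 1: prices.* Define the ideal price for $x$ as $\lambda^\circ=\mathbb E_{P^x}q+bA\,\mathbb E_{P^y}q$, and symmetrically for $y$. By (7) and (8), each player's average of $\hat\lambda_k$ has norm $O(\ell_k)$. Since $z=q[\xi]-\hat\lambda/\Lambda$, we get $\|\lambda_k-\lambda_k^\circ\|=O(\ell_kK^{-4})$. Hence every good block satisfies

$$\|\tilde\lambda_k-\lambda^\circ_k\|+\|\hat\lambda_k-\lambda^\circ_k\|=O(\ell_kK^{-4})\qquad(k\le K+1). \tag{9}$$

For both players, $\langle\tilde e_\nu,\lambda^\circ\rangle=m(S_\nu)/K$. So in every good block,

$$m(S_\nu)\ge K^{-2}\quad\Longrightarrow\quad\psi(K^4\hat\lambda_\nu-1)=1. \tag{10}$$

Put $\bar\zeta^x_k=\mathbb E_{P^x}\zeta_{\sigma_k}$ and $U^x_k(j)=\alpha_j+\langle\zeta_j,\bar\zeta^x_k+bH\bar\zeta^y_k\rangle$, and symmetrically for $y$. Then $|U_k|\le R$. By (9), in a good block,

$$\chi(\sigma)=\sum_{k\le K}\ell_k^2\big(U_k(\sigma_k)+O(K^{-4})\big)+O(K^{-1/2}). \tag{11}$$

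*Step 2: one key.* Let $\nu=\tau j^*$ be a key of depth $k$ with $m(S_\nu)\ge K^{-2}$. We claim that every good block satisfies

$$\sum_{j<j^*}P_\xi(\tau j)\big(U_k(j)-U_k(j^*)-\tfrac14\big)\le\varrho. \tag{12}$$

Put $t=(\xi_\nu-1)/\ell_k$. Let $\ell_k^2B$ be the expectation of $\chi$ with $\nu$ forced off, minus its expectation with $\nu$ forced on.

Forcing $\nu$ on changes the leaf only if the walk passed through some $\tau j$ with $j<j^*$, and the new walk then passes through $\tau j^*$. In (11), the deeper digits contribute at most $2(R+1)\ell_k^2/(Q-1)=\ell_k^2/8$ to the change in $\chi$. The remaining error terms contribute at most $\ell_k^2/8$. Thus the left side of (12) is at most $(1-\psi(t))B$.

We may assume $B>0$ and $t<1$, since otherwise $(1-\psi(t))B\le0$. By (7) and (10),

$$\langle e_\nu,\mathcal F_\xi\rangle=\varrho\xi_\nu-3\varrho\,\iota'(\xi_\nu)-\ell_k\psi'(t)B .$$

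If $\xi_\nu\le2$, this is at most $-\varrho$, which is impossible in a good block. So $\ell_kt>1$, and

$$6\ell_kt(1-t)B\le\varrho(\xi_\nu+1)\le3\varrho\,\ell_kt .$$

Since $1-\psi(t)\le2(1-t)$, we obtain $(1-\psi(t))B\le\varrho$. This proves (12).

*Step 3: agreement on each digit.* We construct a path from the root whose node at depth $k$ has $m$-mass at most $k(W+1)K^{-2}$ outside it. Suppose the node $\tau$ at depth $k-1$ has been chosen. Let $j^*$ be the largest $j\ge1$ with $m(S_{\tau j})\ge K^{-2}$, or $0$ if there is none, and continue the path to $\tau j^*$.

The children beyond $j^*$ have total mass at most $WK^{-2}$. It remains to show that $m_<:=\sum_{j<j^*}m(\tau j)$ is at most $K^{-2}$. This is trivial if $j^*=0$. Otherwise, average (12) over each player's blocks and add the two results. The blocks that are not good contribute at most $2R\varrho^2\le\varrho$, so

$$\sum_{\bullet\in\{x,y\}}\ \sum_{j<j^*}P^\bullet(\tau j)\big(U_k^\bullet(j)-U_k^\bullet(j^*)-\tfrac14\big)\le3\varrho. \tag{13}$$

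Put $d^\bullet=\sum_{j<j^*}P^\bullet(\tau j)(\zeta_j-\zeta_{j^*})$. The mass outside $\tau$ or beyond $j^*$ is $O(1/K)$, so $\bar\zeta_k^\bullet=\zeta_{j^*}+d^\bullet+O(1/K)$. By (6), the left side of (13) is at least

$$\Big(\frac34-\frac CK\Big)m_<+\langle d^x,d^x+bHd^y\rangle+\langle d^y,d^y+bHd^x\rangle .$$

The terms with $H$ cancel by skew-symmetry, so this is at least $m_</2$. Hence $m_<\le6\varrho\le K^{-2}$.

*Step 4: the endpoint.* The path ends at a leaf $\sigma^*$ with $m(\sigma^*)\ge2-(W+1)/K\ge1$. Suppose $\sigma^*\ne N-1$, and let $\tau j$ be the deepest node on the path with $j<W-1$. Then $\sigma^*$ is the last leaf below $\tau j$, so $\sigma^*\in S_{\tau(j+1)}$. This contradicts the maximal choice of $j$ in Step 3.

Thus $m(N-1)>0$. The last leaf can be reached only if key $N-1$ is on, which requires $\xi_{N-1}>1$. ∎

### B.2 Proof of Theorem 3

Draw the frame $(e_\nu)$ uniformly at random and fix the algorithm's random seed. The domains, the inner maps and $f$ do not depend on the frame. Call a configuration *$t$-blind* if all its blocks satisfy $|\xi_\nu|<1$ and $|\langle\tilde e_\nu,z\rangle|<K^{-8}$ for every $\nu\ge t$.

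Near a $t$-blind configuration, all keys $\nu\ge t$ are off, so only leaves numbered at most $t-1$ occur. Consequently $q[\xi]$ involves only $e_1,\dots,e_t$, and the terms with $\nu>t$ in the last sum of $h$ vanish. There $h$ coincides with a truncated function $h^{(t)}$ that depends only on $e_1,\dots,e_t$.

Simulate the algorithm by answering its $t$th call with $h^{(t)}$. In this simulation the $t$th query is determined by $e_1,\dots,e_{t-1}$. Given these vectors, each later $e_\nu$ is uniform on a sphere of dimension at least $d-N$. Take

$$d=N+\lceil CK^{50}\ell_1^2\log(nN)\rceil .$$

By concentration on the sphere and a union bound, with probability at least $3/4$ the $t$th query is $t$-blind for every $t\le N-1$. On this event the simulation agrees with the real execution. Regard the output as one more query. By Lemma 6, an algorithm with at most $N-2$ calls then outputs a point with $\|\mathcal F\|>\varrho^2$. Averaging over the seed, some fixed frame makes the algorithm fail with probability at least $3/4$.

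It remains to normalize. Let $D_1=\Theta(K^{25}\ell_1)$ be the diameter of $\mathcal W$. By Lemma 5 there is $M=K^{O(1)}$ with $M\ge\Lambda$ such that $F(D_1w)/(MD_1^2)$, on the domain $\mathcal W/D_1$, belongs to $\mathcal C(n,\kappa)$. Its inner maps are unchanged and its outer function is $f/M$. A unit step for this problem is a step of size $1/M$ for the original one, so the projection in $\mathcal G$ is inactive.

Accuracy $\epsilon_K=\varrho^2/(MD_1)$ therefore needs more than $W^K-2$ calls, and

$$\log(1/\epsilon_K)=\tfrac K2\log Q+O(\log K).$$

For small $\epsilon$, take the largest $K$ with $\epsilon_K\ge\epsilon$. The resulting lower bound is $\epsilon^{-2\log W/\log Q+o(1)}$. Since $Q\le C'W^s$ with $C'$ independent of $W$, the exponent tends to $2/s$ as $W\to\infty$. Choose $s>s^*$ with $2/s>p'$, and then choose $W$ large. ∎

## C Proof of the Narrow Setting

**Proof Sketch.** If the blocks use mutually orthogonal features, their own costs can cancel the curvature of $f$. What remains is $n$ independent copies of an arbitrary bilinearly coupled game, with gradients divided by $n$.

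**Lemma 7 (Independent Copies).** *Let $F_1(x,y)=h(x)+\Lambda\langle Bx,B'y\rangle-r(y)$, where $\Lambda>0$ and $B,B'$ are linear maps of norm at most $1$. Let $\kappa>1$ and $b=\sqrt{\kappa^2-1}$. Then $F=n^{-2}\sum_iF_1(x_i,y_i)$ has the form (1) with $G=1$, condition number $\kappa$ and $L_f=\kappa\Lambda/b$. The $i$th block of $\nabla F$ is $\nabla F_1(x_i,y_i)/n$.*

*Proof.* With the standard basis $\mathbf e_i$ of $\mathbb R^n$, take $u_i(x)=\mathbf e_i\otimes Bx$ and $v_i(y)=\mathbf e_i\otimes B'y$. Take

$$f(u,v)=\frac\Lambda b\Big(\frac12\|u\|^2+b\langle u,v\rangle-\frac12\|v\|^2\Big),$$

$$h_i(x)=\frac1n\Big(h(x)-\frac\Lambda{2b}\|Bx\|^2\Big),\qquad r_i(y)=\frac1n\Big(r(y)-\frac\Lambda{2b}\|B'y\|^2\Big).$$

Substitution into (1) gives $F$. ∎

### C.1 Proof of Theorem 4

Let $N_\epsilon$ be the number of calls made by an algorithm that solves $\mathcal C(n,\kappa)$ at accuracy $\epsilon$.

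**Part (a).** Fix any $p'$ and choose $\kappa'>1$ with $p(\kappa')>p'$. Let $F_1$ be a normalized width-one instance from Appendix B.2 for condition number $\kappa'$ and accuracy $n\epsilon\le\epsilon^\gamma$. It has the form required by Lemma 7, with a coupling constant that tends to $0$ with $\epsilon$. So for small $\epsilon$ the resulting $F$ lies in $\mathcal C(n,\kappa)$.

The projections are inactive. Hence an $\epsilon$-stationary point of $F$ contains an $n\epsilon$-stationary point of $F_1$, which $n$ further evaluations identify. Each call to $F$ costs $n$ calls to $F_1$. Theorem 3 gives $n(N_\epsilon+1)\ge\epsilon^{-\gamma p'}$, and $p'$ was arbitrary.

**Part (b).** We use the following form of [4, Theorem 6.1]. There are constants $c_1,c_2>0$ with the following property for large $d$. Given values and gradients of $\varphi:[0,1]^d\times[0,1]^d\to[-1,1]$, with $\varphi$ and $\nabla\varphi$ both $1$-Lipschitz, a deterministic algorithm needs $2^{d^{c_1}}$ queries in the worst case to find a point with

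$$-\partial_{x_j}\varphi\cdot(t-x_j)\le d^{-c_2},\qquad \partial_{y_j}\varphi\cdot(t-y_j)\le d^{-c_2}\qquad\text{for all }j\text{ and }t\in[0,1]. \tag{14}$$

Put $\tau=d^{-c_2}/4$ and consider

$$F_1((x,y'),y)=\varphi(x,y')+\frac1{2\tau}\|y-y'\|^2 .$$

The minimizer controls $(x,y')\in[0,1]^{2d}$ and the maximizer controls $y\in[\tau,1-\tau]^d$. The coupling is bilinear, with $\Lambda=1/\tau$.

Suppose that the gradient mapping of $F_1$, with some step size $\eta\le\tau$, has norm at most $\tau$. We show that $(x,y')$ satisfies (14).

For each coordinate, either the partial derivative of $F_1$ is at most $\tau$ in absolute value, or the coordinate is within $\tau$ of the endpoint toward which it is pushed. This gives (14) for $x$.

The step in $y'$ is a convex combination of $y'$ and $y-\tau\nabla_y\varphi\in[0,1]^d$, so it is not projected. Thus $\|\nabla_y\varphi-(y-y')/\tau\|\le\tau$ and $\|y-y'\|\le2\tau$. If $|\partial_{y_j}\varphi|>2\tau$, then $\partial_{y_j}F_1$ has the same sign and exceeds $\tau$ in absolute value. In that case $y'_j$ is within $4\tau$ of the corresponding endpoint of $[0,1]$. This gives (14) for $y'$.

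Now apply Lemma 7 to $F_1$ and normalize as in Appendix B.2, with $D_1=\sqrt{3d}$ and $M=C_\kappa/\tau$ for a sufficiently large constant $C_\kappa$. The result lies in $\mathcal C(n,\kappa)$. Each block of its gradient mapping equals $1/(nMD_1)$ times the gradient mapping of $F_1$ with step size $1/(nM)$. So an $\epsilon$-stationary point contains a solution of (14) whenever $nMD_1\epsilon\le\tau$.

Since $n\epsilon\le\epsilon^\gamma$, this condition holds for some $d=\epsilon^{-\Omega(\gamma)}$. Therefore $n(N_\epsilon+1)\ge2^{d^{c_1}}$, which proves (b). ∎

## References

[1] Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. NeurIPS, 2018.

[2] J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1976.

[3] M. Bernasconi and M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026. For the earlier case of coupled constraints, see [8].

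[4] M. Bernasconi, M. Castiglioni, A. Celli and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

[5] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer and C. Wan. Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution. *SIAM Journal on Optimization*, 2023.

[6] J. M. Borwein and D. Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Transactions of the AMS*, 1987.

[7] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[8] C. Daskalakis, S. Skoulakis and M. Zampetakis. The complexity of constrained min-max optimization. STOC, 2021.

[9] Y. Deng, F. Qiao and M. Mahdavi. Stochastic compositional minimax optimization with provable convergence guarantees. arXiv:2408.12505, 2024.

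[10] M. Dong, Y. Yao and J. Zhang. Obtaining game-stationary points for smooth nonconvex-nonconcave minimax problems via first-order methods. arXiv:2609.32970, 2026.

[11] H. Gao, X. Wang, L. Luo and X. Shi. On the convergence of stochastic compositional gradient descent ascent method. IJCAI, 2021.

[12] M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Mathematical Programming*, 1992.

[13] V. I. Gurarii and N. I. Gurarii. Bases in uniformly convex and uniformly smooth Banach spaces. *Izvestiya Akademii Nauk SSSR*, 1971.

[14] R. C. James. Super-reflexive spaces with bases. *Pacific Journal of Mathematics*, 1972.

[15] S. Lawphongpanich and D. W. Hearn. Simplicial decomposition of the asymmetric traffic assignment problem. *Transportation Research Part B*, 1984.

[16] M. Liu, H. Rafique, Q. Lin and T. Yang. First-order convergence theory for weakly-convex-weakly-concave min-max problems. *Journal of Machine Learning Research*, 2021.

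[17] Y. Mansour, M. Mohri and A. Rostamizadeh. Domain adaptation: Learning bounds and algorithms. COLT, 2009.

[18] H. B. McMahan, G. J. Gordon and A. Blum. Planning in the presence of cost functions controlled by an adversary. ICML, 2003.

[19] R. D. C. Monteiro and B. F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM Journal on Optimization*, 2010.

[20] J. von Neumann and I. J. Schoenberg. Fourier integrals and metric geometry. *Transactions of the AMS*, 1941.

[21] I. Sakos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos and G. Piliouras. Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. NeurIPS, 2023.

[22] E.-V. Vlatakis-Gkaragkounis, L. Flokas and G. Piliouras. Solving min-max optimization with hidden structure via gradient descent ascent. NeurIPS, 2021.

[23] M. Zhang, J. Wu and S. Zheng. Component complexity of proximal descent-ascent for stochastic compositional minimax optimization. arXiv:2612.50714.

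[24] T. Zheng, L. Zhu, A. M.-C. So, J. Blanchet and J. Li. Universal gradient descent ascent method for nonconvex-nonconcave minimax optimization. NeurIPS, 2023.

[25] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 1968.
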